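# An $O(n^{5/3}m^{2/3})$ Ordering of the Push and Relabel Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic maximum-flow algorithm of Goldberg and Tarjan may perform its pushes and relabelings in any order, and its bottleneck is the nonsaturating pushes. We ask how many of these must be made for each unit of other work. On an $n$-vertex, $m$-edge network, let $S$ be the number of saturating pushes and $R$ the total increase in labels. We give a simple rule for selecting vertices and edges that makes $O(n^{1/3}(n+S+R))$ nonsaturating pushes. The factor $n^{1/3}$ is optimal among deterministic rules that start from exact labels and learn about the capacities only by seeing whether each push saturates its edge or empties its vertex. With another value of its one parameter, the rule runs in $O(n^{5/3}m^{2/3})$ time for arbitrary real capacities. For $m=o(n^2)$ this improves the $O(n^2m^{1/2})$ bound of maximum-distance selection, to our knowledge the best published bound for the unmodified operations.

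## 1. Introduction

The maximum-flow algorithm of Goldberg and Tarjan [9] repeats two local operations, *push* and *relabel*, until neither applies. In any order of execution, the number $S$ of saturating pushes is $O(nm)$ and the total increase $R$ in labels is $O(n^2)$. The number $N$ of nonsaturating pushes can be much larger. Goldberg and Tarjan asked how far it can be reduced by more careful handling. Table I lists the bounds obtained by choosing the order alone.

TABLE I. ORDERINGS OF THE UNMODIFIED OPERATIONS

| Ordering | Running time | For $m=O(n)$ | References |
|---|---|---|---|
| Arbitrary | $O(n^2m)$ | $O(n^3)$ | [9] |
| First-in, first-out | $O(n^3)$ | $O(n^3)$ | [9] |
| Maximum distance | $O(n^2m^{1/2})$ | $O(n^{5/2})$ | [4, 5, 16] |
| This paper | $O(n^{5/3}m^{2/3})$ | $O(n^{7/3})$ | Section 5 |

The closest earlier work is that of Cheriyan and Maheshwari [4], who proved the bound for maximum-distance selection and showed it to be tight. Tunçel [16] showed that the bound holds however the edges are chosen.

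Faster algorithms are known, but they change the operations. Dynamic trees move flow along a whole path at once [3, 9, 12]. Excess scaling limits the amount pushed [1], and the strongly polynomial version of Orlin and Gong [14] also contracts vertices. Other methods solve the problem in $O(nm)$ time [12, 13], or in almost linear time for polynomially bounded integer capacities [2]. We do not improve those bounds. Our subject is what the two original operations can do by themselves.

Call $N/(n+S+R)$ the *overhead* of an execution. The analysis in [9] bounds the overhead of every ordering by $O(n)$, and the analysis in [5] bounds that of maximum-distance selection by $O(n^{1/2})$. We give a rule, with an integer parameter $1\le k\le n$, for which

$$N=O\bigl(k(n+S+R)+nR/k^2\bigr). \tag{1}$$

One choice of $k$ gives overhead $O(n^{1/3})$, and another gives the last line of Table I.

A rule is *oblivious* if it is deterministic and its choices depend on the capacities only through the outcomes of earlier pushes, that is, whether each saturated its edge and whether it emptied its vertex. First-in, first-out selection, maximum-distance selection, and our rule are all oblivious. We show that every oblivious rule, started from exact labels, has overhead $\Omega(n^{1/3})$ on some sparse networks.

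The source of the improvement is as follows. Sweeping all excess toward the sink takes about $n$ nonsaturating pushes, and the sweep must be repeated if some excess climbs back. Ordinarily a climb of $k$ levels guarantees only $k$ units of label increase to pay for the repetition. We arrange that it guarantees $k^2$. First we give each active vertex a private path of $k$ edges along which its excess has just arrived. Then we return blocked flow to its sender, so that excess can climb far only if a single vertex rises far. Such a vertex must pull about $k$ others up with it.

Several ingredients have precedents. Stopping flow at widely spaced, thinly populated levels comes from the blocking-flow algorithms of Cherkassky [6] and Galil [7]. Galil obtained the same time bound as ours by replacing paths with single edges. Returning flow in last-in, first-out order goes back to Karzanov [11] and to Shiloach and Vishkin [15]. Goldberg [8] advances flow along admissible paths of bounded length. Our count of disjoint paths parallels the count of large dynamic trees in [9], and our comparison of two labelings resembles the bound on price changes in [10].

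Section 2 reviews the generic algorithm. Sections 3 and 4 describe the two halves of our rule, and Section 5 proves (1). Section 6 gives the lower bound. Section 7 states what remains unresolved.

## 2. The Generic Algorithm

Let $G=(V,E)$ be a directed graph with source $s$, sink $t$, positive real capacities $c$, and $m\ge n-1$. Put $c(v,w)=0$ if $(v,w)\notin E$. A *preflow* is an antisymmetric function $f\le c$ on vertex pairs whose *excess* $e(v)=\sum_u f(u,v)$ is nonnegative for $v\ne s$. A vertex other than $s$ and $t$ is *active* if its excess is positive.

The *residual capacity* of $(v,w)$ is $r(v,w)=c(v,w)-f(v,w)$. A labeling $d$ of the vertices by nonnegative integers is *valid* if $d(s)=n$, $d(t)=0$, and $d(v)\le d(w)+1$ whenever $r(v,w)>0$. The edge $(v,w)$ is *admissible* if $r(v,w)>0$ and $d(v)=d(w)+1$.

The algorithm starts by saturating the edges out of $s$ and choosing any valid labeling. It then applies the following operations to active vertices $v$.

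- *Push.* Send $\min(e(v),r(v,w))$ units along an admissible edge $(v,w)$. The push is *saturating* if it leaves $r(v,w)=0$. A nonsaturating push empties $v$.
- *Relabel.* If no admissible edge leaves $v$, set $d(v)\leftarrow\min\{d(w)+1 : r(v,w)>0\}$.

LEMMA 2.1 [9, Section 3]. *In any order of execution, the labeling stays valid, each relabeling increases a label, and no active vertex has a label above $2n-1$. The algorithm terminates with a maximum flow, with $S\le 2nm$ and $R<2n^2$.*

As in [9, Section 4], each vertex has a fixed list of incident edges, one of which is *current*. The operation *step*$(v)$ looks for an admissible edge on the list of the active vertex $v$, starting at the current edge. If it finds one, it makes that edge current and pushes along it. Otherwise it relabels $v$ and makes the first edge current.

An inadmissible edge out of $v$ stays inadmissible until $v$ is relabeled, whatever pushes are made in the meantime. Hence *step* remains correct when other admissible pushes are interleaved with it. As in [9, Theorem 4.2], scanning and relabeling take $O(nm)$ time in total, plus $O(1)$ per operation. We omit this $O(nm)$ term until Section 5.

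When analyzing part of an execution, we write $S'$ and $R'$ for the number of saturating pushes and the total label increase in that part.

## 3. Attaching Tails

Fix $k$ with $1\le k\le n$. A *tail* of an active vertex $v$ is a path $v_0,v_1,\dots,v_k=v$ such that, for $1\le i\le k$,

- $(v_{i-1},v_i)$ is admissible and is the current edge of $v_{i-1}$, and
- $r(v_i,v_{i-1})\ge e(v)$.

Labels decrease along a tail, so its $k+1$ vertices are distinct.

The procedure *attach* maintains a collection of recorded tails, initially empty. It applies the operation of Figure 1 until every active vertex has one.

```
Advance(v).
Applicability: v is active and has no recorded tail.
Action: u ← v;
  repeat
    step(u); if this was a push, let w be the receiving vertex;
    (1) if it was a relabeling or a saturating push then
          discard the tail containing u and the tail of w, if any; stop;
    (2) if w is s or t, or w was active before the push, then
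          discard the tail of w, if any; stop;
    u ← w;
    (3) if exactly k pushes have been made and u is on no recorded tail then
          record the path traversed as the tail of u; stop.
```
FIG. 1. The advance operation.

LEMMA 3.1. *Between advances, the recorded paths are vertex-disjoint tails. Each advance performs at most $2k$ operations.*

PROOF. We use induction on the number of advances. The vertex $u$ of Figure 1 is never the last vertex of a recorded tail, since either $u=v$ or $u$ has just become active. Suppose $u$ lies on a recorded tail. Its current edge is then the next edge of that tail and is admissible, so *step* pushes along it. The advance therefore follows the tail and stops in case (1) or (2) within $k$ further pushes. This gives the bound $2k$. It also shows that a path recorded in case (3) meets no other tail.

Such a path is a tail. Its pushes were nonsaturating and no label changed, so its edges are still current and admissible. Each push entered an empty vertex and thus moved the same amount, which is now the excess of the last vertex. Each reverse edge has at least that much residual capacity.

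Finally, consider an older tail. The reverses of its edges are inadmissible, so their residual capacities do not decrease. It can cease to be a tail only if one of its vertices is relabeled, one of its edges is saturated, or its last vertex receives flow. In each case it is discarded. □

LEMMA 3.2. *If attach begins with $a$ active vertices, it takes $O(k(a+S'+R'))$ operations and time. It ends with at most $n/(k+1)$ active vertices.*

PROOF. Let $A_i$ be the number of advances that stop in case $(i)$, and let $b$ be the final number of active vertices. Clearly $A_1\le S'+R'$. Only a saturating push can increase the number of active vertices, and then only by one, whereas case (2) decreases it by one. Hence $A_2+b\le a+S'$. Every recorded tail is either discarded or present at the end, so $A_3\le 2A_1+A_2+b$. Thus there are $O(a+S'+R')$ advances.

We store with each vertex the tail containing it, and we keep a list of the active vertices without tails. An advance then takes $O(k)$ time. The bound on $b$ follows from disjointness. □

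## 4. Sweeping

Let $L=4k$. The operation *clear*$(q,h)$ of Figure 2 tries to move the excess of $q$ down to label $h$. It follows the flow depth first, using a stack. The *parent* $p(u)$ of a stack vertex $u\neq q$ is the vertex just beneath it. A vertex sends its excess back to its parent as soon as that push is admissible. These *returns* are the only pushes in our algorithm that need not use a current edge.

```
Clear(q, h).
Applicability: q is active and h < d(q) ≤ h + L.
Action: put q on an empty stack;
  repeat
    let u be the top vertex;
    if u = q and (e(q) = 0 or d(q) > h + 2L) then stop
    else if e(u) = 0 then pop u
    else if u ≠ q and d(u) = d(p(u)) + 1 then
      push from u to p(u), and pop u            ⟨⟨a return⟩⟩
    else
      step(u);
      if this makes a vertex w active and d(w) > h then put w on the stack.
```
FIG. 2. The clear operation.

LEMMA 4.1. *During clear$(q,h)$, the stack vertices are distinct, each return is an admissible push that empties its vertex, and each vertex receiving flow has label at most $h+2L$. Vertices other than $q$ that were active at the start stay active and keep their labels. At the end, every newly active vertex has label $h$.*

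PROOF. For a stack vertex $u\ne q$, let $\delta_u>0$ be the amount of the push that put it on the stack. We maintain two invariants.

(i) $r(u,p(u))\ge\delta_u$, and the total excess of $u$ and the stack vertices above it is at most $\delta_u$.

(ii) If $u$ is not the top vertex, then $d(u)\le d(p(u))$.

By (i) and validity, $d(u)\le d(p(u))+1$. Hence *step* is applied to $u\ne q$ only when $d(u)\le d(p(u))$, which preserves (ii). It follows that a vertex to which *step* is applied has the smallest label on the stack, so any vertex receiving flow from it is not on the stack.

Thus a vertex already on the stack receives flow only by a return from its child, and it sends flow to its parent only when it is popped. A vertex is put on the stack only if it was previously empty. These facts preserve (i), and (i) shows that a return is admissible and moves all of $e(u)$.

By (ii), a vertex receiving flow has label at most $d(q)$, and the operation stops as soon as $d(q)>h+2L$. A vertex other than $q$ that was active at the start is never stacked, so no operation is applied to it. Popped vertices are empty. A newly active vertex that remains at the end therefore has label at most $h$. Its label is exactly $h$, because it received flow from a stack vertex and all stack vertices have labels above $h$. □

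LEMMA 4.2. *A clear operation makes at most $L+2LS'+R'$ nonsaturating pushes.*

PROOF. Let $\Phi$ be the sum of $d(u)-h$ over the active vertices on the stack. Initially $\Phi\le L$, and always $\Phi\ge0$. A saturating push increases $\Phi$ by at most $2L$, by Lemma 4.1. The relabelings increase it by $R'$ in total. A nonsaturating push from $u$ removes the positive term $d(u)-h$ and adds at most $d(u)-h-1$. □

A *sweep* proceeds as follows. Choose a residue class modulo $L$ that contains the labels of at most $n/L$ vertices. Let $h$ run downward through this class, from its largest member below $2n$ to its first negative member. In *stage* $h$, apply *clear*$(q,h)$ as long as some active vertex $q$ satisfies $h<d(q)\le h+L$.

LEMMA 4.3. *The label of any vertex that is active after a sweep has increased by more than $L$ during the sweep.*

PROOF. Call $q$ *abandoned* if *clear*$(q,h)$ leaves it active. Its label has then risen from at most $h+L$ to more than $h+2L$. It is not cleared again in this sweep, and it stays active.

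We claim that between the clear operations of stage $h$, every active vertex with label above $h+L$ is abandoned. This holds at the start of the first stage, where $h+L\ge 2n$. Each clear operation preserves it, by Lemma 4.1. The stopping condition of a stage carries it to the next stage. After the last stage it covers all labels, since $h<0$. □

LEMMA 4.4. *A sweep that immediately follows attach takes $O(n+k(S'+R'))$ operations and time.*

PROOF. Each cleared vertex either has been active since the start of the sweep or was left newly active, with label $h$, in some stage $h$. There are at most $n/(k+1)$ clear operations of the first kind, by Lemma 3.2.

A vertex can account for only one of the second kind, because $h$ decreases and labels do not. Such a vertex either had its label in the chosen residue class at the start or was relabeled during the sweep. There are therefore at most $n/L+R'$ clear operations of the second kind. Summing Lemma 4.2 bounds the number of nonsaturating pushes by $5n+2LS'+(L+1)R'$.

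Choosing the residue class and placing the active vertices in one list per stage take $O(n)$ time. All other bookkeeping takes $O(1)$ time per operation. □

## 5. Analysis of the Algorithm

The algorithm repeats *rounds* until no vertex is active. A round consists of *attach* followed by a sweep. Only applicable pushes and relabelings are performed, so Lemma 2.1 gives correctness and termination. It remains to count the rounds.

LEMMA 5.1. *If a round leaves an active vertex, its sweep increases the labels by at least $2k^2$ in total.*

PROOF. Let $f_0,e_0,r_0,d_0$ describe the state at the start of the sweep, and let $f,e,r,d$ describe the state at its end. Put $\rho=d-d_0$ and $g=f-f_0$. Let $v$ be active at the end, so that $\rho(v)>4k$ by Lemma 4.3. Suppose that $\sum_x\rho(x)<2k^2$.

Fewer than $k$ vertices then have $\rho\ge2k$. Hence one of the $k$ pairs
$$\{2k,2k+1\},\ \{2k+2,2k+3\},\ \dots,\ \{4k-2,4k-1\}$$
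contains no value of $\rho$. Call this pair $\{j,j+1\}$, and let $W=\{x:\rho(x)\ge j+2\}$. The set $W$ contains $v$, contains neither $s$ nor $t$, and has fewer than $k$ vertices. Moreover,

$$\rho(x)-\rho(y)\ge3\qquad\text{for } x\in W,\ y\notin W. \tag{2}$$

We first show that $g(x,y)\ge0$ for every such pair. If $g(x,y)<0$, then $r(x,y)>0$ and $r_0(y,x)>0$. Validity of the two labelings gives
$$\rho(x)-\rho(y)=\bigl(d(x)-d(y)\bigr)+\bigl(d_0(y)-d_0(x)\bigr)\le2,$$
contrary to (2).

Now let $z\in W$ be active at the start of the sweep. Its tail has $k+1$ vertices and ends in $W$, so the tail contains an edge $(y,x)$ with $y\notin W$ and $x\in W$. Since $d_0(y)=d_0(x)+1$, inequality (2) gives $d(x)\ge d(y)+2$. Validity forces $r(x,y)=0$, and therefore
$$g(x,y)=r_0(x,y)\ge e_0(z).$$

The tails are disjoint, so different vertices $z$ give different pairs $(x,y)$. Consequently
$$\sum_{x\in W}e(x)=\sum_{x\in W}e_0(x)-\sum_{x\in W,\ y\notin W}g(x,y)\le0.$$
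This is impossible, because all excesses in $W$ are nonnegative and $e(v)>0$. □

THEOREM 5.2. *For any real capacities, any valid initial labeling, and any order of the edge lists, the algorithm makes $O(k(n+S+R)+nR/k^2)$ nonsaturating pushes. Its running time is bounded by the same quantity plus $O(nm)$.*

PROOF. The first *attach* begins with at most $n$ active vertices. Each later one begins only with vertices relabeled in the preceding sweep, by Lemma 4.3. By Lemma 3.2, all executions of *attach* together cost $O(k(n+S+R))$.

There are at most $1+R/(2k^2)$ rounds, by Lemma 5.1. By Lemma 4.4, the sweeps together cost $O(n+nR/k^2+k(S+R))$. □

COROLLARY 5.3. *With $k=\lceil n^{1/3}\rceil$, the overhead is $O(n^{1/3})$.*

PROOF. For this value, $n/k^2\le k$. □

COROLLARY 5.4. *With $k=\lceil(n^2/m)^{1/3}\rceil$, the algorithm runs in $O(n^{5/3}m^{2/3})$ time.*

PROOF. By Lemma 2.1, the bound of Theorem 5.2 is $O(knm+n^3/k^2)$. The stated value of $k$ balances the two terms. □

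## 6. A Lower Bound for Oblivious Rules

Our rule examines excesses and residual capacities only to see whether they are zero, so it is oblivious. We now show that no oblivious rule can improve all the terms of (1) at once. The rule may know the graph and may choose any active vertex and any admissible edge. We use the *exact* initial labeling, which in the networks below gives each vertex other than $s$ its distance to $t$.

THEOREM 6.1. *Let $k\ge2$ and $K\ge k^2$ be integers. For every oblivious rule there is an acyclic network with $n=Kk+k+3$ vertices and $O(n)$ edges on which the rule, started from the exact labeling, has*
$$S=O(n),\qquad R=O(k^3),\qquad N=\Omega(nk).$$
*In particular, $N=\Omega(k(n+S+R)+nR/k^2)$.*

PROOF. Besides $s$ and $t$, the graph has a hub $x$, a set of $k$ *distributors*, and $K$ disjoint directed paths of $k$ vertices each, called *lanes*. There are edges from $s$ to $x$, from $x$ to each distributor, and from each distributor to the first vertex of each lane. The last vertex of each lane has an edge to $t$, called its *outlet*. The initial labels are $k+2$ at $x$, $k+1$ at the distributors, and $k,k-1,\dots,1$ along each lane.

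Give $(s,x)$ capacity 1, and give every other edge a provisional capacity of 2. The graph is acyclic, so no edge ever carries more than one unit. We fix the final capacities while watching the rule. After it has chosen a push along an edge, we may lower the capacity of that edge to any value exceeding the largest flow the edge has carried so far. This changes no earlier amount or outcome. The rule therefore makes the same choices up to and including this push.

Call a lane *dead* if its outlet is saturated, and *live* otherwise. Call a distributor *used* once it has sent flow. We force $k$ phases. At the start of phase $j$, the following conditions hold.

- Exactly $j-1$ lanes are dead and $j-1$ distributors are used. All edges from used distributors to live lanes are saturated.
- The hub, the unused distributors, and the vertices of the live lanes have their initial labels.
- There is one active vertex. It is $x$ if $j=1$, and otherwise it is the last vertex of the newest dead lane, with label 1. The first vertex of each older dead lane has label above $k$.
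- All flows and capacities are integer multiples of the excess $u_j$ of the active vertex.

These conditions hold for $j=1$ with $u_1=1$.

In the first part of phase $j$, the excess moves among the hub, the used distributors, and the dead lanes. By divisibility, every push moves all of it. The only residual edges leaving this region go from $x$ to $s$ or to an unused distributor. An edge of the latter kind is admissible, so $x$ is not relabeled and $(x,s)$ stays inadmissible. Since the algorithm terminates, the excess eventually enters an unused distributor $y$.

If $j>1$, the excess has by then left the newest dead lane through its first vertex, whose label is now above $k$. Thus the admissible edges out of $y$ are exactly those to the $K_j=K-j+1$ live lanes.

In the second part of the phase, we set the capacity of each of these edges to $u_j/K_j$ when the rule chooses it. The vertex $y$ is emptied, without being relabeled, by sending one portion into each live lane. At each vertex of a live lane, the forward edge is admissible and no other edge is. Each portion must therefore make $k-1$ nonsaturating pushes to reach its outlet.

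All portions but the last to be pushed through an outlet pass into $t$. If $j<k$, we lower the capacity of the last outlet so that only half of its portion passes. That lane dies, and the conditions hold for phase $j+1$ with $u_{j+1}=u_j/(2K_j)$. If $j=k$, the last portion also passes into $t$, and the algorithm ends. Since $K_j\ge K/2$,
$$N\ge k(k-1)K/2=\Omega(nk).$$

Only distributors and vertices of dead lanes are relabeled, and there are at most $k^2$ of these. An active vertex is reached from $x$ by a path of at most $k+1$ edges carrying positive flow. The reverse of this path is residual, so the vertex has label at most $d(x)+k+1=2k+3$. Hence $R\le k^2(2k+3)$.

The first part of phase 1 consists of one push. In the first part of any later phase, the label of the vertex holding the excess starts at 1, ends at $k+1$, and drops by one at each push. The first parts thus contain at most $R+1$ pushes in all. Each second part contains at most $K+1$ saturating pushes. Therefore $S\le k(K+1)+R+1=O(n)$. The final assertion follows because $k^3\le n$. □

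COROLLARY 6.2. *With the exact initial labeling, the best worst-case overhead attainable by an oblivious rule is $\Theta(n^{1/3})$.*

PROOF. Take $K=k^2$ in Theorem 6.1, and use Corollary 5.3. In applying the latter, vertices from which neither $s$ nor $t$ is reachable in the initial residual graph can be given label $2n$. They never receive flow. □

## 7. Remarks

Two questions remain. First, the networks of Section 6 have $S+R=O(n)$. They show that the tradeoff (1) is tight, but they do not show that $n^{5/3}m^{2/3}$ is optimal as a function of $n$ and $m$. A matching example would have to saturate each edge about $n$ times on average.

Second, Theorem 6.1 does not apply to a rule that examines the capacities. In its networks most of the nonsaturating pushes are spent discovering which outlet will fill, and a rule that knew this could postpone them. We have not determined whether every network admits some order of the unmodified operations with $O(nm)$ pushes.

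## References

1. AHUJA, R. K., AND ORLIN, J. B. A fast and simple algorithm for the maximum flow problem. *Oper. Res. 37* (1989), 748–759.
2. CHEN, L., KYNG, R., LIU, Y. P., PENG, R., PROBST GUTENBERG, M., AND SACHDEVA, S. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. 63rd IEEE Symposium on Foundations of Computer Science* (2022), 612–623.
3. CHERIYAN, J., AND HAGERUP, T. A randomized maximum-flow algorithm. *SIAM J. Comput. 24* (1995), 203–226.
4. CHERIYAN, J., AND MAHESHWARI, S. N. Analysis of preflow push algorithms for maximum network flow. *SIAM J. Comput. 18* (1989), 1057–1086.
5. CHERIYAN, J., AND MEHLHORN, K. An analysis of the highest-level selection rule in the preflow-push max-flow algorithm. *Inf. Process. Lett. 69* (1999), 239–242.
6. CHERKASSKY, B. V. An algorithm for constructing maximal flows in networks with complexity of $O(V^2\sqrt E)$ operations. *Math. Methods Solution Econ. Probl. 7* (1977), 112–125. (In Russian.)
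7. GALIL, Z. An $O(V^{5/3}E^{2/3})$ algorithm for the maximal flow problem. *Acta Inf. 14* (1980), 221–242.
8. GOLDBERG, A. V. The partial augment–relabel algorithm for the maximum flow problem. In *Proc. 16th European Symposium on Algorithms* (2008), 466–477.
9. GOLDBERG, A. V., AND TARJAN, R. E. A new approach to the maximum-flow problem. *J. ACM 35* (1988), 921–940.
10. GOLDBERG, A. V., AND TARJAN, R. E. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res. 15* (1990), 430–466.
11. KARZANOV, A. V. Determining the maximal flow in a network by the method of preflows. *Sov. Math. Dokl. 15* (1974), 434–437.
12. KING, V., RAO, S., AND TARJAN, R. A faster deterministic maximum flow algorithm. *J. Algorithms 17* (1994), 447–474.
13. ORLIN, J. B. Max flows in $O(nm)$ time, or better. In *Proc. 45th ACM Symposium on Theory of Computing* (2013), 765–774.
14. ORLIN, J. B., AND GONG, X.-Y. A fast max flow algorithm. arXiv:1910.04848, 2019.
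15. SHILOACH, Y., AND VISHKIN, U. An $O(n^2\log n)$ parallel max-flow algorithm. *J. Algorithms 3* (1982), 128–146.
16. TUNÇEL, L. On the complexity of preflow-push algorithms for maximum-flow problems. *Algorithmica 11* (1994), 353–359.
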